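# The Riccati Dimension of $\mathcal H_2$ Model Matching for Stable Decentralized Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the Riccati equations in an exact solution of decentralized $\mathcal H_2$ model matching must be. Plants are stable and regular, with $n$ states, and communication delays may be finite or infinite. For finite delays, Lamperski and Doyle showed that the two centralized Riccati equations suffice. It is shown here that the worst-case dimension is in general $n\kappa$, where $\kappa$ is an explicit index of the set of finite delays. Riccati equations of dimension at most $n\kappa$, together with linear algebra, always suffice. If $n\kappa\ge5$, then for some plant no finite sequence of smaller Riccati equations suffices, even with radicals allowed. The index is $1$ when the information that eventually arrives is nested, and at least $3$ otherwise. The lower bound is proved by computing the Galois group of a set of poles of the optimal solution.

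## 1 Introduction

A decentralized control problem is usually regarded as explicitly solved once it has been reduced to linear equations and Riccati equations no larger than the plant. Lamperski and Doyle [1] gave such a reduction for $\mathcal H_2$ model matching with delays, assuming that every measurement eventually reaches every controller. This paper finds how far that assumption can be weakened, and how large the Riccati equations must become beyond that point.

### 1.1 Related Work

Riccati equations of at most the plant's size solve state feedback problems over partially ordered sets [3, 4]. For output feedback, they solve the two-player triangular problem [5] and, under a nonsingularity assumption, the triangular problem with any number of players [6]. Other graphs have been treated under decoupling assumptions on the plant [7]. On the negative side, Megretski [8] showed that a decentralized $\mathcal H_\infty$ optimum need not be rational. The $\mathcal H_2$ optimum is rational, so a different obstruction is needed.

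The obstruction used here is a Galois group. Bajaj [9] used Galois groups to exclude closed-form solutions in geometric optimization, and Anai et al. [10] studied polynomial spectral factorization algebraically. The method of identifying a monodromy group from double transitivity and a transposition is taken from Harris [11].

### 1.2 Existing Solutions

Vectorization [12] solves every problem in this paper, at the price of a larger state. With $p$ inputs and $q$ measurements, the vectorized realization in [2] has $n(p+q)$ states. The method of [1] uses only the original two Riccati equations and a quadratic program whose size grows with the delay. Its authors compared long delays with infinite delays numerically, and in [2] they asked for a formal comparison and for more general explicit solutions. No earlier lower bound on the size of the Riccati equations for this problem is known to the author.

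### 1.3 Contributions

An index $\kappa$ is attached to each delay pattern. It depends only on which delays are finite. The following results are proved for stable, regular, discrete-time plants with $n$ states.

- Riccati equations of dimension at most $n\kappa$ suffice for every plant (Theorem 1).
- If $n\kappa\ge5$, smaller equations fail for some plant with rational data (Theorem 2). With one more state, even the optimal cost is out of their reach (Corollary 1).
- For every partial order that is not a chain, some quadratically invariant feedback problem with decoupled dynamics needs a Riccati equation larger than its plant (Corollary 2).

Thus, for $n\ge2$, solutions of the plant's size exist for all plants exactly when the information that eventually arrives is nested. For some patterns $\kappa=p+q$, so the vectorized dimension cannot be reduced even by one. The lower bounds concern exact formulas and do not limit numerical approximation.

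### 1.4 Overview

Section 2 defines the problem and the index. Section 3 proves the upper bound by spectral factorization. Section 4 proves the lower bound. Examples appear in Section 5, and Section 6 concludes.

## 2 Problem

This section collects the standard facts that will be used, defines computation by Riccati equations, and introduces the index.

### 2.1 Preliminaries

The space $\mathcal H_2$ consists of square-summable series $\sum_{i\ge0}G_iz^{-i}$. For real rational $G$, let $G^\sim(z)=G(1/z)^T$. The identity matrix is $\mathrm{Id}$, the all-ones vector is $\mathbf 1$, and $\Phi_I$ is the principal submatrix of $\Phi$ on the index set $I$. *Generic* means outside a proper algebraic subset.

A *Riccati equation of dimension $m$* has the form
$$
\begin{aligned}
X&=W_{11}+\hat A^TX\hat A+(\hat A^TX\hat B+W_{12})K,\\
K&=-(W_{22}+\hat B^TX\hat B)^{-1}(\hat B^TX\hat A+W_{12}^T).
\end{aligned}
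$$
The data are real, $\hat A$ is $m\times m$, and $W=[W_{ij}]$ is symmetric but possibly indefinite. A real symmetric solution is *stabilizing* if $\hat A+\hat BK$ is stable. The Popov function is $\Pi=H^\sim WH$, where $H=\begin{bmatrix}(z\,\mathrm{Id}-\hat A)^{-1}\hat B\\ \mathrm{Id}\end{bmatrix}$. If $\hat\chi$ and $\chi_K$ are the characteristic polynomials of $\hat A$ and $\hat A+\hat BK$, then
$$
\hat\chi\hat\chi^\sim\det\Pi=\det(W_{22}+\hat B^TX\hat B)\,\chi_K\chi_K^\sim. \tag{1}
$$
A stabilizing solution exists if $\hat A$ is stable and $\Pi$ is positive definite on the unit circle [13].

Four further classical facts are needed.

- **(F1) Bertini–Noether [14].** Suppose the coefficients of a polynomial are regular functions on an irreducible complex variety. If the polynomial is irreducible over the algebraic closure of the function field, its specialization at a generic point is irreducible over $\mathbb C$.
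- **(F2) Separate rationality [15].** A holomorphic function on a polydisc that is rational in each variable separately is rational.
- **(F3) Uniform position [16].** The monodromy group of the intersection of a generic line with an irreducible complex plane curve is the full symmetric group.
- **(F4) Hilbert irreducibility [17].** A separable polynomial over $\mathbb Q(\theta_1,\dots,\theta_l)$ keeps its Galois group at a set of rational specializations that is dense in $\mathbb R^l$.

### 2.2 Formulation

Consider a real discrete-time plant
$$
P=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}
$$
with $n\ge1$ states, $p$ control inputs and $q$ measurements. Throughout, $A$ is stable and the plant is *regular*, meaning that
$$
\Phi=P_{12}^\sim P_{12},\qquad \Psi=(P_{21}P_{21}^\sim)^T
$$
are positive definite on the unit circle.

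A *delay pattern* is a $p\times q$ matrix $d$ with entries in $\{1,2,\dots\}\cup\{\infty\}$. The model matching problem is
$$
\min_Q\ \|P_{11}+P_{12}QP_{21}\|_{\mathcal H_2}\quad\text{s.t. } Q_{ij}\in z^{-d_{ij}}\mathcal H_2, \tag{2}
$$
where $d_{ij}=\infty$ means $Q_{ij}=0$. By regularity, there is a unique minimizer $Q^*$.

**Definition.** Start from the field generated by the entries of the plant matrices. A finite set of numbers is *$r$-computable* if it lies in a field reached by finitely many steps of the following kind:

- adjoin the entries of the stabilizing solution of a Riccati equation of dimension at most $r$, with data in the current field.

The set is *weakly $r$-computable* if a step may also adjoin a radical, or the roots of a polynomial of degree at most $r$. A rational transfer matrix has either property if it can be written with coefficients that do.

Since fields are closed under linear algebra, this model allows Lyapunov equations, Sylvester equations and equality-constrained quadratic programs of any size. Later Riccati equations may depend on the solutions of earlier ones. The solution in [1] is $n$-computable, because its matrix square roots cancel from the final formula.

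### 2.3 Communication Delay Patterns

The *support* of $d$ is $S=\{(i,j):d_{ij}<\infty\}$. Unused inputs and measurements can be deleted, so $S$ is assumed to have no empty row or column. The support of column $j$ is $S_j=\{i:(i,j)\in S\}$. Two columns are *incomparable* if neither support contains the other.

A *switch* consists of rows $i,i'$ and columns $j,j'$ with
$$
(i,j),(i',j')\in S,\qquad (i,j'),(i',j)\notin S.
$$
Two columns lie in a common switch exactly when they are incomparable. The support is *nested* if it has no switch. Equivalently, the sets of measurements that eventually reach the different inputs are totally ordered by inclusion.

Join the four rows and columns of each switch to one another. The resulting connected classes, other than isolated rows and columns, are called *clusters*.

For a column support $I$, let $\mu_I$ be the number of columns with support $I$, and let $\nu_I$ be the number of columns incomparable with them. For a cluster $C$, set
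$$
q_C=\sum_I\min(\mu_I,\nu_I),
$$
where $I$ ranges over the distinct supports of the columns of $C$. Define $p_C$ in the same way from the rows. Let $c$ be the number of connected components of the bipartite graph with edge set $S$. The *index* of the pattern is
$$
\kappa=\begin{cases}1&\text{if $S$ is nested},\\ \max_C\,(p_C+q_C)+1-c&\text{otherwise.}\end{cases} \tag{3}
$$

If $c>1$, any two entries from different components form a switch. There is then a single cluster, and $p_C,q_C\ge c$. Also $p_C,q_C\ge2$ for every cluster. Hence $3\le\kappa\le p+q$ whenever $S$ is not nested.

## 3 Spectral Factorization

This section factors the determinant of the normal equations and uses the factors to solve (2). Identify $\mathbb C^S$ with the matrices supported on $S$. For arbitrary $p\times p$ and $q\times q$ matrices $\Phi$ and $\Psi$, define
$$
M(\Phi,\Psi)=\big[\Phi_{ik}\Psi_{jl}\big]_{(i,j),(k,l)\in S},\qquad f=f_S=\det M .
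$$

### 3.1 Static Case

For a switch $\sigma$, *restriction to $\sigma$* replaces $\Phi$ by the identity outside $\{i,i'\}^2$, and $\Psi$ by the identity outside $\{j,j'\}^2$. This makes $M$ block diagonal. Then $f$ becomes a product of principal minors of the two $2\times2$ blocks and one copy of the irreducible polynomial
$$
F_\sigma=\Phi_{ii}\Phi_{i'i'}\Psi_{jj}\Psi_{j'j'}-\Phi_{ii'}\Phi_{i'i}\Psi_{jj'}\Psi_{j'j}.
$$
All factors below are normalized to equal $1$ at $(\mathrm{Id},\mathrm{Id})$.

**Lemma 1.** *The polynomial $f$ is a product of principal minors of $\Phi$, principal minors of $\Psi$, and one polynomial $g_C$ for each cluster $C$, with the following properties.*

*(a) The polynomial $g_C$ has rational coefficients and is unchanged by transposing both arguments. It is irreducible over $\mathbb C$, even as a function of symmetric matrices. For every switch $\sigma$ of $C$, its restriction to $\sigma$ is divisible by $F_\sigma$.*

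*(b) Put $\kappa_g=1$ if $g$ is a minor, and $\kappa_g=p_C+q_C+1-c$ if $g=g_C$. If $X$ and $Y$ have rank at most one, then $g(\Phi+tX,\Psi+sY)$ has total degree at most $\kappa_g$ in $(t,s)$. Equality holds for generic symmetric $\Phi,\Psi$ and generic $X=uu^T$, $Y=vv^T$.*

**Proof.** Steps 1–3 apply both to general matrices and to symmetric matrices. Note that
$$
f(\Phi,\mathrm{Id})=\prod_j\det\Phi_{S_j}, \tag{4}
$$
and that these minors are irreducible. For diagonal $\Lambda$, the substitution $\Phi\mapsto\Lambda\Phi\Lambda$ multiplies $f$, and hence each factor $g$, by a monomial in $\Lambda$. The monomial can be read from $g(\Phi,\mathrm{Id})$. So if $g(\Phi,\mathrm{Id})$ involves only $\Phi_I$, then $g$ involves no other entry of $\Phi$.

For each switch $\sigma$, let $g_\sigma$ be the unique irreducible factor of $f$ whose restriction to $\sigma$ is divisible by $F_\sigma$.

*Step 1: $g_\sigma$ is constant on each cluster.* Let $j,j'$ be incomparable columns, and consider the determinant for the pattern formed by these two columns. It has just one irreducible factor $F_{jj'}$ involving $\Phi$. Otherwise, by (4), it would have two, involving only $\Phi_{S_j}$ and $\Phi_{S_{j'}}$ respectively. It would then be free of $\Phi_{ii'}$, which occurs in $F_\sigma$ for a switch $\sigma$ on these columns. Thus
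$$
F_{jj'}(\Phi,\mathrm{Id})=\det\Phi_{S_j}\det\Phi_{S_{j'}},
$$
and the restriction of $F_{jj'}$ to any such $\sigma$ is divisible by $F_\sigma$.

When $\Psi$ is block diagonal, $f$ is the product of the determinants for the blocks of columns. If $\{j,j'\}$ is a block, $F_{jj'}$ divides the specialization of some factor of $f$. Further restriction shows that this factor is $g_\sigma$, for every switch $\sigma$ on $j,j'$.

Now let $j$ be incomparable with both $j'$ and $j''$, and use the block $\{j,j',j''\}$. Its determinant has an irreducible factor that specializes to a multiple of $F_{jj'}$, and one that specializes to a multiple of $F_{jj''}$. At $\Psi=\mathrm{Id}$ both are divisible by $\det\Phi_{S_j}$, which occurs only once for these three columns. So the two factors coincide.

Therefore switches that share a column have the same $g_\sigma$. By symmetry, so do switches that share a row. Call the common factor $g_C$.

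*Step 2: different clusters give different factors.* Let $\sigma,\sigma'$ lie in different clusters. Their columns lie in different components of the incomparability graph of the columns. A column outside a component has a support that contains all supports in that component, or is contained in all of them. After exchanging $\sigma$ and $\sigma'$ if necessary, the column supports of $\sigma'$ therefore contain the union $I$ of the supports in the component of $\sigma$.

Let $J$ be the set of columns whose support contains $I$. Then $I\times J\subset S$, and $I^c\times J^c$ is disjoint from $S$. The columns of $\sigma$ lie outside $J$, and the rows of $\sigma'$ lie outside $I$.

Adding multiples of rows in $I^c$ to rows in $I$ preserves $\mathbb C^S$ and has determinant one. The same holds for adding columns in $J^c$ to columns in $J$. Block triangular factorization of $\Phi$ and $\Psi$ thus gives
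$$
f=(\det\Phi_I)^{|J|}(\det\Psi_J)^{|I|}\,
f_{S\cap(I\times J^c)}(\Phi_I,\Psi/\Psi_J)\,
f_{S\cap(I^c\times J)}(\Phi/\Phi_I,\Psi_J),
$$
where the slash denotes a Schur complement. So each irreducible factor of $f$ involves only $\Phi_I$ among the entries of $\Phi$, or only $\Psi_J$ among the entries of $\Psi$. The second alternative fails for $g_\sigma$, and the first fails for $g_{\sigma'}$. Hence $g_\sigma\ne g_{\sigma'}$.

*Step 3: the other factors are minors.* Fix a column support $I$. The minor $\det\Phi_I$ occurs $\mu_I$ times in (4).

Pair $\min(\mu_I,\nu_I)$ columns of support $I$ with distinct incomparable columns, and take $\Psi$ block diagonal with these pairs as blocks. By Step 1, the distinct polynomials $F_{jj'}$ of the pairs all divide the specialization of one $g_C$. So $g_C$ accounts for at least $\min(\mu_I,\nu_I)$ occurrences.

Next suppose that $\det\Phi_I=0$. Choose $x\ne0$ supported on $I$ with $(\Phi x)_I=0$. Let $y$ be supported on $\{l:S_l\supseteq I\}$, with $(\Psi y)_l=0$ whenever $S_l\not\subseteq I$. Then $xy^T\in\mathbb C^S$ is in the kernel of $M$. The number of unknowns in $y$ exceeds the number of equations by $\mu_I-\nu_I$. If this is positive, $M$ has corank at least $\mu_I-\nu_I$ on the whole hypersurface, so $(\det\Phi_I)^{\mu_I-\nu_I}$ divides $f$.

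These two contributions exhaust (4). Hence each $g_C$ occurs once, $g_C(\Phi,\mathrm{Id})$ is a product of exactly $q_C$ minors, and no further factor involves $\Phi$. The same argument applies to $\Psi$.

The number of irreducible factors is therefore the same for general and for symmetric matrices. Each factor stays nonconstant on symmetric matrices, so it stays irreducible there. Simultaneous transposition and automorphisms of $\mathbb C$ fix $f$ and $F_\sigma$, so they fix $g_C$. This proves (a).

*Step 4: degrees.* For generic data, degrees add over the factors. The degree of $f(\Phi+tX,\Psi+sY)$ in $t$ is at most $q$, because the coefficient of $t$ in $M$ has rank at most $q$. Comparison with (4) shows that $g_C$ has degree exactly $q_C$ in $t$. Likewise it has degree $p_C$ in $s$. So $g_C$ has total degree at most $p_C+q_C$, each minor has degree $1$, and these bounds sum to $p+q$.

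It remains to show that $f$ has generic total degree $p+q+1-c$, for both general and symmetric data. Indeed, if $c=1$ all the bounds are then attained, and if $c>1$ the single cluster takes the whole deficit.

Write $X=u'u^T$ and $Y=v'v^T$, where $u,v$ have no zero entries. Up to diagonal scaling, the map $Q\mapsto(u^TQ,Qv)$ on $\mathbb C^S$ is the incidence matrix $E$ of the bipartite graph, which has rank $p+q-c$. Extend a basis of its kernel by $p+q-c-1$ vectors with $u^TQv=0$, and then by one more vector. The images of these three kinds of vector under $M$ have degrees at most $0$, $1$ and $2$. This gives the upper bound.

For the lower bound, take $\Phi=\mathrm{Id}$, $\Psi=\mathrm{Id}$, all-ones matrices $X,Y$, and $s=t$. Then
$$
f=\det(\mathrm{Id}+tE^TE)\,\big(1+t^2\,\mathbf 1^T(\mathrm{Id}+tE^TE)^{-1}\mathbf 1\big),
$$
which grows at least as fast as $t^{p+q-c+1}$. ∎

### 3.2 Dynamic Case

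Now let $\Phi$ and $\Psi$ be the transfer matrices of Section 2.2, and let $\chi$ be the characteristic polynomial of $A$. For each factor $g$ of $f$, set
$$
\hat g=(\chi\chi^\sim)^{\kappa_g}\,g(\Phi,\Psi).
$$

Suppose first that $A$ has distinct nonzero eigenvalues. Then $\Phi$ and $\Psi$ are finite at $0$ and $\infty$, and have only simple poles, with residues of rank at most one. By Lemma 1(b), $\hat g$ is a Laurent polynomial of degree at most $n\kappa_g$. By continuity, this holds for every stable $A$.

By Lemma 1(a), $\hat g^\sim=\hat g$. On the connected set of positive definite Hermitian pairs, $g$ is real and nonzero, hence positive. Thus $\hat g$ is positive on the unit circle. It is therefore a positive multiple of $\Delta_g\Delta_g^\sim$ for a unique monic real polynomial $\Delta_g$ of degree $n\kappa_g$ with all roots in the open unit disc. This polynomial depends continuously on $\hat g$.

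**Lemma 2.** *There is an integer $L$, depending only on $n$ and $d$, such that $DQ^*$ is a polynomial matrix, where*
$$
D=(z\chi)^L\prod_g\Delta_g
$$
*and the factors $g$ of $f$ are counted with multiplicity.*

**Proof.** Let $b$ consist of the entries of $P_{12}^\sim P_{11}P_{21}^\sim$ in $S$. The optimality condition for (2) is that
$$
y=MQ^*+b\quad\text{satisfies}\quad y_e\perp z^{-d_e}\mathcal H_2\quad(e\in S). \tag{5}
$$
Equivalently, $z^{d_e-1}y_e$ lies in the Hardy space of the unit disc.

Now $Q^*=f^{-1}\operatorname{adj}(M)(y-b)$, and $\chi\Phi$, $\chi\Psi$ and $\chi b$ are analytic on the closed disc. So for large $L$, the function $DQ^*$ contains no negative powers of $z$. Since $Q^*\in\mathcal H_2$, it contains finitely many positive powers. ∎

**Theorem 1.** *For every delay pattern of index $\kappa$ and every stable, regular plant with $n$ states, $Q^*$ is rational and $n\kappa$-computable.*

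**Proof.** Write $\hat g=c_0+\sum_{k=1}^{m}c_k(z^k+z^{-k})$, where $m=n\kappa_g\le n\kappa$. This is the Popov function for the $m\times m$ lower shift $\hat A$, with $\hat B=e_1$, $W_{11}=0$, $W_{12}=(c_1,\dots,c_m)^T$ and $W_{22}=c_0$. By (1), the stabilizing solution gives $\chi_K=\Delta_g$. Hence $D$ is $n\kappa$-computable.

By Lemma 2, $Q^*$ minimizes (2) over the finite-dimensional space of matrices with entries $N_e/D$, where $\deg N_e\le\deg D-d_e$. This is a strictly convex quadratic program whose coefficients come from Lyapunov equations. ∎

## 4 Decentralized Lower Bound

This section shows that the dimension in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $d$ be any delay pattern, with index $\kappa$, and suppose that $n\kappa\ge5$. There is a stable, regular plant with $n$ states and rational matrices for which $Q^*$ is not weakly $r$-computable for any $r<n\kappa$.*

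A plant can be *padded* with inputs that only incur their own cost, and with measurements that are independent noise. This pads $Q^*$ with zeros. So when $S$ is nested it is enough to treat $p=q=1$, and this will be assumed.

The plant is chosen from the following family. Fix distinct rationals $a_1,\dots,a_n\in(0,1)$. The parameters are symmetric matrices $R,V$, vectors $u\in\mathbb R^p$, $v\in\mathbb R^q$, and $\theta=(\alpha_0,\dots,\alpha_n,\beta_0,\dots,\beta_n)$. Set
$$
\begin{gathered}
A=\operatorname{diag}(a_k),\qquad B_2=\mathbf 1u^T,\qquad C_2=v\mathbf 1^T,\\
\begin{bmatrix}C_1&D_{12}\end{bmatrix}^T\begin{bmatrix}C_1&D_{12}\end{bmatrix}=\operatorname{diag}(\alpha_1,\dots,\alpha_n,\,R+\alpha_0uu^T),\\
\begin{bmatrix}B_1\\D_{21}\end{bmatrix}\begin{bmatrix}B_1\\D_{21}\end{bmatrix}^T=\operatorname{diag}(\beta_1,\dots,\beta_n,\,V+\beta_0vv^T).
\end{gathered} \tag{6}
$$
The parameters are *admissible* if the last two matrices are positive definite. For rational admissible parameters, the plant matrices can be taken rational, by an $LDL^T$ factorization and the four-square theorem.

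Let $x=z+1/z$, $\pi_k(x)=1+a_k^2-a_kx$ and $\pi=\prod_k\pi_k=\chi\chi^\sim$. Define
$$
t(x)=\alpha_0+\sum_k\frac{\alpha_k}{\pi_k(x)},\qquad s(x)=\beta_0+\sum_k\frac{\beta_k}{\pi_k(x)}.
$$
Direct calculation gives
$$
\Phi=R+t\,uu^T,\qquad\Psi=V+s\,vv^T,\qquad
b_{ij}=u_iv_j\sum_k\frac{\alpha_k\beta_k}{(z^{-1}-a_k)^2(z-a_k)}. \tag{7}
$$

The proof rests on four lemmas.

**Lemma 3.** *For a plant with rational matrices, any weakly $r$-computable set lies in a finite Galois extension of $\mathbb Q$ whose group has no nonabelian composition factor of order greater than $r!$.*

**Lemma 4.** *There are a factor $g$ of $f$ with $\kappa_g=\kappa$ and a nonempty open set of admissible parameters on which $Q^*$ has a pole at a root of $\Delta_g$.*

**Lemma 5.** *Let $g$ be an irreducible polynomial on pairs of complex symmetric matrices that depends on both arguments. For generic $(R,V,u,v)$, the polynomial*
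$$
\gamma(t,s)=g(R+tuu^T,\,V+svv^T)
$$
*is irreducible over $\mathbb C$.*

**Lemma 6.** *Let $\gamma\in\mathbb Q[t,s]$ have degree $\kappa$ and be irreducible over $\mathbb C$. Put $m=n\kappa$ and*
$$
G_\theta(x)=\pi(x)^\kappa\,\gamma(t(x),s(x)).
$$
*For a dense set of rational $\theta$, the function $G_\theta(z+1/z)$ has $2m$ distinct nonzero roots, and their Galois group over $\mathbb Q$ is the group $\mathcal B_m$ of all permutations that commute with $z\mapsto1/z$.*

**Remark.** In the family (6), the pair $(\Phi(z),\Psi(z))$ stays in a plane spanned by two rank-one directions. The usual Bertini theorem does not cover such special planes. Lemma 5 does, and this is why Theorem 2 holds even when $n$ is small compared with $p$ and $q$.

The lemmas imply Theorem 2 as follows. Take $g$ from Lemma 4. By Lemmas 1 and 5, its open set contains a point with rational $R,V,u,v$ for which $\gamma$ is irreducible of degree $\kappa$. (In the nested case $\gamma$ is linear, and Lemma 5 is not needed.) By Lemma 6, a rational $\theta$ can then be chosen within the open set so that $\hat g(z)=G_\theta(z+1/z)$ has Galois group $\mathcal B_m$.

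Let $Z$ be the set of roots of $\hat g$ that are poles of $Q^*$. It is nonempty. It lies in the open disc, so it contains no reciprocal pair. The polynomial $\prod_{\zeta\in Z}(z-\zeta)$ is the greatest common divisor of $z^m\hat g$ and the least common denominator of $Q^*$.

Suppose that $Q^*$ is weakly $r$-computable, and let $\mathbb E$ be the field from Lemma 3. By Euclid's algorithm, the polynomial above has coefficients in $\mathbb E$. The Galois group of $\hat g$ over $\mathbb E$ is thus a normal subgroup of $\mathcal B_m$ that preserves $Z$. By normality, it preserves every image of $Z$ under $\mathcal B_m$.

For any distinct roots $\zeta,\zeta'$, some image contains $\zeta$ but not $\zeta'$. To obtain it, take an image containing $\zeta$, and exchange $\zeta'$ with $1/\zeta'$ if necessary. So the subgroup is trivial, and $\mathcal B_m$ is a quotient of $\operatorname{Gal}(\mathbb E/\mathbb Q)$. Since $m\ge5$, the alternating group of order $m!/2$ is a nonabelian composition factor. Hence $m!/2\le r!$, which forces $r\ge m$.

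It remains to prove the lemmas.

**Proof of Lemma 3.** Consider a Riccati step over a field $\mathbb F$. The left side of (1) is a nonzero polynomial over $\mathbb F$ of degree at most $r$ in $z+1/z$. Adjoining its roots, and then square roots, gives a field $\mathbb F'$ containing the eigenvalues of $\hat A+\hat BK$.

An automorphism of $\mathbb C$ fixing $\mathbb F'$ maps $(X,K)$ to a complex symmetric solution $(X',K')$ with the same closed-loop characteristic polynomial. Subtracting the two Riccati equations gives
$$
X-X'=(\hat A+\hat BK)^T(X-X')(\hat A+\hat BK').
$$
Both outer factors are stable, so $X'=X$. Thus the entries of $X$ lie in $\mathbb F'$.

Every step can therefore be replaced by radicals and roots of polynomials of degree at most $r$. Adjoin all conjugates over $\mathbb Q$ at each stage. The group of each stage over the previous one is then solvable, or embeds in a product of symmetric groups of degree $r$. Its nonabelian composition factors have order at most $r!$. ∎

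**Proof of Lemma 4.** Suppose first that $S$ is not nested. Let $g=g_C$ for a cluster attaining the maximum in (3), and take a switch $(i,i';j,j')$ of $C$. Choose $u=e_i$ and $v=e_j$. Let $R$ and $V$ be identity matrices, except that
$$
R_{ii'}=R_{i'i}=V_{jj'}=V_{j'j}=\tfrac12 .
$$
Take $\alpha_0=\beta_0=0$, and $\alpha_k=1$, $\beta_k=2$ for $k\ge1$. Then $s=2t$.

Label the entries $(i,j)$ and $(i',j')$ by $1$ and $2$. Their equations in (5) separate from the others:
$$
y_1=(1+t)(1+2t)Q_1+\tfrac14Q_2+b_1,\qquad y_2=\tfrac14Q_1+Q_2 . \tag{8}
$$
The second says that $Q_2$ is the projection of $-\frac14Q_1$ onto $z^{-d_2}\mathcal H_2$. Also $Q_1\ne0$, since otherwise $y_1=b_1$ would have poles at the $a_k$.

Suppose that $Q_1$ has finite impulse response, with last nonzero term $c_\ell z^{-\ell}$. Then $\ell\ge d_1$. Since $t$ and $b_1$ vanish at $z=0$, the coefficient of $z^{-\ell}$ in the expansion of $y_1$ at $0$ is $c_\ell$ or $\frac{15}{16}c_\ell$. This contradicts (5). So $Q_1$ has a pole $\zeta$ with $0<|\zeta|<1$.

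From (8),
$$
\big[(1+t)(1+2t)-\tfrac1{16}\big]Q_1=y_1-\tfrac14y_2-b_1 .
$$
At $a_k$ the bracket has a double pole, while the right side has a simple pole. Hence $\zeta\ne a_k$, and $(1+t)(1+2t)=\frac1{16}$ at $\zeta$.

At these parameters, every factor of $f$ other than $g$ is a constant times a product of terms from
$$
1+t,\qquad\tfrac34+t,\qquad1+2t,\qquad\tfrac34+2t .
$$
None of them vanishes at $\zeta$. Therefore $(D/\Delta_g)Q^*$ has a pole in the disc, and so has a nonzero Fourier coefficient of negative index.

The polynomial $D/\Delta_g$ depends continuously on the parameters. By regularity, so does $Q^*\in\mathcal H_2$. The coefficient thus stays nonzero on an open set. Since $DQ^*$ is a polynomial, $Q^*$ has a pole at a root of $\Delta_g$ throughout that set.

If $p=q=1$, use $R=V=u=v=1$ and the same $\theta$. The argument without $Q_2$ gives a pole at which exactly one of $\Phi=1+t$ and $\Psi=1+2t$ vanishes. Take $g$ to be that factor of $f=\Phi\Psi$. ∎

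**Proof of Lemma 5.** Write $\omega=(R,V,u,v)$. As a polynomial in $(\omega,t,s)$, $\gamma$ is irreducible, because an invertible polynomial substitution turns it into $g$. It depends on both $t$ and $s$, because rank-one matrices span the symmetric matrices. By Gauss's lemma it is irreducible over $\mathbb C(\omega)$.

Its factors $\gamma_1,\dots,\gamma_l$ over the algebraic closure are therefore distinct and conjugate, so each depends on both $t$ and $s$. By (F1), it suffices to prove that $l=1$.

Normalize the factors to equal $1$ at $t=s=0$. By (F1), on a small polydisc of parameters they are holomorphic families of distinct irreducible polynomials, each depending on both variables. The polydisc can be chosen with $g(R,V)\ne0$. For small $t_0,s_0$, let $\omega'=(R+t_0uu^T,V+s_0vv^T,u,v)$. Unique factorization and continuity give
$$
\gamma_1(\omega';t,s)=\frac{\gamma_1(\omega;t+t_0,s+s_0)}{\gamma_1(\omega;t_0,s_0)}. \tag{9}
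$$
Define
$$
\lambda(\omega)=\partial_t\log\gamma_1\big|_{t=s=0},\qquad h(\omega)=\partial_s\partial_t\log\gamma_1\big|_{t=s=0}.
$$

The first task is to show that $h$ is rational in $(R,V)$. The polynomial $\gamma_1(\omega;t,0)$ is one of the finitely many normalized divisors of $g(R+tuu^T,V)$. By continuity it does not depend on $v$, and so neither does $\lambda$. By (9),
$$
\lambda(R,V+svv^T,u)=(\partial_t\log\gamma_1)(\omega;0,s),
$$
which is rational in $s$. This holds for all $v$ in an open set, and the corresponding matrices $vv^T$ include a basis of the symmetric matrices. By (F2), $\lambda$ is rational in $V$. So is its directional derivative $h$. By symmetry, $h$ is rational in $R$.

Fix $u$ and $v$. By (F2) again, $h=h_1/h_2$ for coprime polynomials $h_1,h_2$ in $(R,V)$. Equation (9) gives
$$
h(R+tuu^T,V+svv^T)=\frac{\gamma_1\,\partial_s\partial_t\gamma_1-\partial_s\gamma_1\,\partial_t\gamma_1}{\gamma_1^2}. \tag{10}
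$$
The irreducible polynomial $\gamma_1$ divides neither of its nonzero partial derivatives. So (10) has a pole along $\gamma_1=0$, and along no other curve.

Coprime polynomials have coprime restrictions to a generic translate of a fixed plane, because their common zero set has codimension at least two. On the planes in (10), the restrictions of $g$ and $h_2$ share the factor $\gamma_1$. Since $g$ is irreducible, it follows that $g$ divides $h_2$, and so $g$ is coprime to $h_1$. On a generic such plane, $h$ then has a pole along every component of $\gamma=0$. Hence $l=1$. ∎

**Proof of Lemma 6.** As $\theta$ ranges over $\mathbb C^{2n+2}$, the pair $(\pi t,\pi s)$ ranges over all pairs of polynomials of degree at most $n$. Let $\mathcal U$ be the Zariski-open set on which $G_\theta$ has $m$ distinct roots, none equal to $\pm2$ or to a root of $\pi$. The monodromy group of the $2m$ roots in $z$ over $\mathcal U$ is contained in the Galois group over $\mathbb Q(\theta)$, which is contained in $\mathcal B_m$. By (F4), it suffices to show that the monodromy group is $\mathcal B_m$.

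Let $\Gamma$ be the curve $\gamma=0$. Choose an affinely parametrized line $\ell(\tau)$ that meets it at $\kappa$ distinct values $\tau_1,\dots,\tau_\kappa$. For a polynomial $w$ of degree $n$, put
$$
(t,s)=\ell(\tau_1+\varepsilon w/\pi).
$$
Then $G_\theta$ is a nonzero multiple of
$$
w\prod_{i\ge2}\big((\tau_1-\tau_i)\pi+\varepsilon w\big).
$$
Let $w$ traverse any loop of polynomials whose roots are simple and avoid $\pm2$ and the roots of $\pi$. For small $\varepsilon$, each other factor has exactly one root near each root $a_k+1/a_k>2$ of $\pi$. Different factors have no common root. So the loop lies in $\mathcal U$, and it fixes the roots of the other factors, both in $x$ and in $z$.

Moving one root of $w$ around $x=2$ therefore exchanges a single pair $\zeta,1/\zeta$. If $n\ge2$, exchanging two roots of $w$ gives a transposition of the roots in $x$.

Next consider triples $(\theta,x_1,x_2)$ with $x_1\ne x_2$, $\pi(x_i)\ne0$ and $(t(x_i),s(x_i))\in\Gamma$. Evaluation of $(t,s)$ at two such points is a surjective linear function of $\theta$. So the triples form an affine bundle over an open subset of $\Gamma\times\Gamma\times\mathbb C^2$. This variety is irreducible, and its part over $\mathcal U$ is therefore connected. Hence the monodromy is doubly transitive on the roots in $x$.

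For $n\ge2$, double transitivity and a transposition give the full symmetric group on these roots. For $n=1$, the pair $(t,s)$ parametrizes an arbitrary line, and (F3) gives the same conclusion. Conjugating the exchange of one reciprocal pair now gives the exchange of each pair. So the monodromy group is $\mathcal B_m$. ∎

This completes the proof of Theorem 2. The bound extends to the optimal cost and to feedback problems.

**Corollary 1.** *If $n\kappa\ge5$, there is a stable, regular plant with $n+1$ states and rational matrices whose optimal cost in (2) is not weakly $r$-computable for any $r<n\kappa$.*

**Proof.** Take the plant of Theorem 2 and $r=n\kappa-1$. Linear algebra recovers a rational function from sufficiently many of its values. Also $P_{12}$ and $P_{21}$ have full column and row rank, respectively, at all but finitely many points. So for some rational $a\in(0,1)$, some entry $T_{kl}(1/a)$ of $T=P_{11}+P_{12}Q^*P_{21}$ is not weakly $r$-computable.

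Add one state, disconnected from the controls and measurements, that changes $P_{11}$ by $\pm e_ke_l^T/(z-a)$. The optimal $T$ is the orthogonal projection of $P_{11}$ onto a subspace that does not depend on $P_{11}$. Hence the two squared optimal costs differ by
$$
4\,\big\langle T,\;e_ke_l^T/(z-a)\big\rangle=\frac4a\,T_{kl}(1/a).
$$
At least one of the two costs is therefore not weakly $r$-computable. ∎

**Corollary 2.** *Let players with scalar inputs and measurements be partially ordered, with $d_{ij}=1$ if $j\preceq i$ and $d_{ij}=\infty$ otherwise. Suppose the order is not a chain. For every $n\ge2$, there is a stable, regular plant with $2n$ states, rational matrices and diagonal $P_{22}$ whose optimal feedback controller with this pattern is not weakly $r$-computable for any $r<3n$.*

**Proof.** The $2\times2$ diagonal pattern has $\kappa=3$. Take its plant from Theorem 2, and give two incomparable players one copy of the state each:
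$$
\begin{gathered}
A'=\operatorname{diag}(A,A),\qquad B_1'=\begin{bmatrix}B_1\\B_1\end{bmatrix},\qquad C_1'=\begin{bmatrix}C_1&C_1\end{bmatrix},\\
B_2'=\operatorname{diag}(B_2e_1,B_2e_2),\qquad C_2'=\operatorname{diag}(e_1^TC_2,e_2^TC_2).
\end{gathered}
$$
This leaves $P_{12}$ and $P_{21}$ unchanged, doubles $P_{11}$ and $Q^*$, and makes $P_{22}$ diagonal. Pad the plant for the other players, who have no states.

The pattern is quadratically invariant under $P_{22}$, so the optimal controller is $\mathcal K=Q^*(\mathrm{Id}+P_{22}Q^*)^{-1}$ [12]. Since $Q^*=\mathcal K(\mathrm{Id}-P_{22}\mathcal K)^{-1}$, the claim follows from Theorem 2. ∎

## 5 Numerical Examples

This section evaluates the index for common patterns and gives an explicit plant with one state.

### 5.1 Common Patterns

In the table, a scalar player has one input and one measurement. The finite delays are arbitrary.

| Support | $\kappa$ |
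|---|---|
| All delays finite, as in [1] | $1$ |
| Block triangular, as in [5, 6] | $1$ |
| $p\ge2$ scalar players that never communicate | $p+1$ |
| Two players of sizes $p_i\times q_i$ that never communicate | $2\min(p_1,p_2)+2\min(q_1,q_2)-1$ |
| One scalar player broadcasting to $p-1\ge2$ scalar players | $2p-2$ |
| Four scalar players ordered by $1\prec3$, $2\prec3$, $2\prec4$ | $8$ |

In the last row $\kappa=p+q$, so the vectorized dimension is optimal. For two players that never communicate, each with $n\ge2$ inputs and $n$ measurements, the required dimension is $4n^2-n$.

### 5.2 Increasing Delays

Consider four scalar players and the plant (6) with
$$
\begin{gathered}
n=1,\qquad a_1=\tfrac12,\qquad u=v=\mathbf 1,\qquad \alpha_0=\beta_0=0,\qquad\alpha_1=\beta_1=1,\\
R=\operatorname{diag}(1,\tfrac12,\tfrac13,\tfrac14),\qquad V=\mathrm{Id}.
\end{gathered}
$$
Let $d_{ii}=1$, and let $d_{ij}=N+1$ for $i\ne j$. Put $\tau=(z-\frac12)(z^{-1}-\frac12)$, so that $t=s=1/\tau$. Recovering $z$ from $\tau$ requires the square root of
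$$
\delta(\tau)=(4\tau-1)(4\tau-9).
$$

For finite $N$, the only factors of $f$ are $\det\Phi$ and $\det\Psi$. They vanish at $\tau=-10$ and $\tau=-4$. By the proof of Theorem 1, $Q^*$ has coefficients in $\mathbb Q(\sqrt{41},\sqrt{17})$ for every finite $N$.

For $N=\infty$,
$$
M=\frac1\tau\operatorname{diag}\Big(\frac{\tau+k+1}{k}\Big)_{k=1}^4+\frac{\mathbf 1\mathbf 1^T}{\tau^2},\qquad \det M=\frac{G(\tau)}{24\tau^5},
$$
where
$$
G(\tau)=\tau^5+14\tau^4+81\tau^3+254\tau^2+440\tau+326 .
$$
At $z=0$, the matrix $M$ is diagonal and invertible, and $b=0$. As in Lemma 4, $Q^*$ therefore cannot have finite impulse response. It has no pole at $z=\frac12$, where $M^{-1}$ vanishes and $b$ has a simple pole. So it has a pole at which $G(\tau)=0$.

The polynomial $G$ is irreducible modulo $7$. Modulo $5$, its irreducible factors are $\tau^2+4\tau+2$ and $\tau^3+4\tau+3$. Its Galois group thus contains a $5$-cycle and a transposition, and is the full symmetric group.

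Modulo $3$, it has the separable factorization
$$
G\equiv(\tau-1)(\tau+1)(\tau^3+2\tau^2+\tau+1).
$$
Also $4^5G(1/4)=464073$ is divisible by $3$ exactly once. So at a prime above $3$ in the splitting field, exactly one of the five numbers $\delta(\tau_i)$ has odd valuation. By symmetry, the five numbers are independent modulo squares, and the roots in $z$ have Galois group $\mathcal B_5$.

The argument for Theorem 2 now applies. Two square roots give the solution at every finite delay, but at infinite delay it cannot be expressed by radicals and Riccati equations of dimension four or less.

## 6 Conclusion

For stable, regular plants with $n$ states, the Riccati dimension needed for exact $\mathcal H_2$ model matching is at most $n\kappa$, and this is sharp whenever $n\kappa\ge5$. The lengths of the finite delays play no role. Solutions of the plant's size, like that of [1], extend to all patterns with nested support. For $n\ge2$ they extend to no other pattern without further assumptions on the plant.

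The bounds are worst-case, and special plants can need smaller equations, as the state feedback and decoupled problems of [3, 4, 7] show. A classification of these plants is left open.
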